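# A SAUER LEMMA FOR THE SIMULATION OF MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**— We ask how many different trajectories one noise sequence produces when it is used to simulate every policy in a convex class of pseudo-dimension $d$. If actions are drawn with exponential clocks (Gumbel-max sampling), we show that the expected number after $N$ steps is at most $15^d\binom{N+d}{d}$, whatever the dynamics and the numbers of states and actions. This is optimal among causal simulators up to a factor $C^d$. We deduce that, for effective horizon $H$, the minimax uniform error of normalized value estimates from $n$ runs has order $\min\{1,\sqrt{d\log H/n}\}$. We also show that a single run estimates all average rewards at the optimal rate. By contrast, inverse-c.d.f. simulation admits no bound independent of the state space, even for $d=1$. The upper bounds on trajectories and discounted values extend to partial observations, policies with memory, and Markov games.

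## I. INTRODUCTION

Policies for a Markov decision process (MDP) are often compared by simulating all of them with the same random numbers. The comparison is reliable when the estimated values converge uniformly over the policy class. In the PAC theory of classification, uniform convergence rests on Sauer's lemma: a class of dimension $d$ has polynomially many behaviors on a sample. In an MDP each decision changes the inputs to later decisions, and the number of behaviors can be exponential in the horizon.

Jain and Varaiya [13] approach this problem through the simulator. They show that inverse-c.d.f. sampling, which they call the simple simulation model, preserves the pseudo-dimension of a convex class over one step. Their treatment of $T$ steps assumes that one transition increases the initial mass of any state by at most a factor $K$, and it loses $K^T$. This suggests the following question.

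*Can a convex policy class be simulated so that Sauer's lemma holds for whole trajectories?*

We show that it can, in expectation, by a standard sampler that needs no knowledge of the class (Theorem 1). For discounted rewards this gives sample complexity proportional to $d\log H$, which no simulator chosen independently of the reward can improve (Theorem 2). For average rewards it gives optimal uniform estimates from one run, even if the runs of different policies never meet again after separating (Theorem 3). The simple model does not have these properties. Proposition 1 shows that Theorem 1 of [13] fails as stated.

Earlier bounds pay at least linearly for the horizon in their complexity term. This is so for the trajectory trees of Kearns, Mansour and Ng [15], for the Lipschitz simulators of Ng and Jordan [16], and for the simulators of bounded arithmetic complexity of Bartlett and Tewari [3]. Those results concern classes that need not be convex. That uniform convergence can depend on the simulator is known from [14], [16], and [3] shows that finite pseudo-dimension alone does not ensure it.

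Anari, Gao and Rubinstein [1] bound the probability that Gumbel-max samples from several distributions are not all equal. With bracketing, this leads to complexity $d\log(dH)$ in the discounted problem, but it does not count trajectories. For one state and the full simplex of $d+1$ actions, the count is that of a generic tropical hyperplane arrangement, namely $\binom{N+d}{d}$ [2]. The closest counts for compositions are those of Hanin and Rolnick [12] and Tseran and Montúfar [19] for the linear regions of random networks. They require density and gradient bounds, and the bound in [19] grows with the number of competing alternatives. Ours requires neither and allows infinitely many actions.

## II. PRELIMINARIES

An MDP has a countable state space $\mathcal X$, a countable action space $A\subseteq\mathbb N$, transition probabilities $P_a(x,x')$, an initial law $\lambda$, and a reward $r:\mathcal X\to[0,R]$. Until Section VI, a policy is a stationary kernel $\pi(x,a)$. The letters $c,C$ denote positive universal constants.

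Let $\Pi$ be a convex policy class of pseudo-dimension $d\ge1$. As observed in [13, Lemma 2], its affine dimension is also $d$: a convex class P-shatters a finite set exactly when its projection onto those coordinates has an interior point. Choose $d$ coordinates that determine the members of its affine hull. After taking the closure, which still consists of policies, we may write
$$\Pi=\{\pi_\theta:\theta\in\Theta\},$$
where $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\theta\mapsto\pi_\theta$ is affine. Let $\nu$ be the uniform probability measure on $\Theta$, and let $P_\theta$ be the transition kernel under $\pi_\theta$. Put
$$\Gamma(N):=\big(15(1+N/d)\big)^d\le15^d\binom{N+d}{d}.$$

A *simulator* is a jointly measurable family of state-action trajectories $X^\theta(\omega)$, each having the law prescribed by $\pi_\theta$. One draw of $\omega$ is a *run*. Probability spaces are completed, so suprema over $\Theta$ are measurable. A simulator is *causal* if all trajectories are adapted to one filtration, and each has its prescribed next-step law given the past of that filtration. Let $\Delta_N(\omega)$ be the number of distinct $N$-step trajectories as $\theta$ ranges over $\Theta$.

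We use three standard facts. Throughout, $\sigma$ denotes a vector of independent fair signs.

**(F1)** *Symmetrization and Dudley's bound* [20]. For a class of $[0,1]$-valued functions and $n$ i.i.d. samples, the expected uniform deviation of empirical means is at most
$$Cn^{-1/2}\,\mathbb E\int_0^1\sqrt{\log 2\mathcal N(s)}\,ds,$$
where $\mathcal N(s)$ is the covering number in the empirical $L_2$ metric.

**(F2)** *Sudakov minoration for signs* [18]. If $v_1,\dots,v_M$ satisfy $\|v_i-v_j\|_2\ge a$ for $i\ne j$ and $\|v_i\|_\infty\le b$, then
$$\mathbb E\max_i\langle\sigma,v_i\rangle\ge c\min\{a\sqrt{\log M},\,a^2/b\}.$$

**(F3)** *Double sampling* [5]. Suppose a class of events has at most $D$ traces in expectation on $2n$ i.i.d. samples, with $n\ge8/\epsilon$. The probability that some event of measure greater than $\epsilon$ contains none of $n$ samples is at most $2D\,2^{-\epsilon n/2}$.

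## III. THE SIMULATION MODEL

Fix any mechanism for the dynamics: $x_0$ is a function of $\xi_0$, and $x_t=g(x_{t-1},a_t,\xi_t)$, where the $\xi_t$ are independent. We require only that it be measurable and give the right probabilities.

*Definition 1 (Clock model):* Let $E_{t,a}$ be independent exponential variables of mean one, independent of $\xi$. With noise $\omega=(\xi,E)$, policy $\pi$ takes the action
$$a_t=\arg\min_{a\in A}\frac{E_{t,a}}{\pi(x_{t-1},a)},$$
with ties resolved in favor of the smallest action.

This is Gumbel-max sampling (see [1]), and it defines a causal simulator. Every $\pi_\theta$ is a combination of $d+1$ fixed policies with bounded coefficients. Hence $\sum_a\sup_\theta\pi_\theta(x,a)<\infty$, and by the Borel–Cantelli lemma the minimum almost surely exists for all $\theta$ at once. To simulate the chains $P_\theta$ directly, as in [13], regard the next state as the action.

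An *affine tree* of depth $N$ assigns to each word $\beta$ over $A$ of length less than $N$ a probability vector $p(\cdot\mid\beta;\theta)$ that is affine in $\theta\in\Theta$. Sampling it with the clocks produces a word $\alpha^\theta\in A^N$ with law
$$Q_\theta(\alpha)=\prod_{t=1}^Np(\alpha_t\mid\alpha_1,\dots,\alpha_{t-1};\theta).$$
Given $\xi$, the state is a function of the past actions, so the clock model is an affine tree.

The key lemma compares the probability that *some* parameter produces a word with the probability that a *random* parameter does.

*Lemma 1:* Let $D\subseteq\Theta$ be nonempty, compact and convex. Let $0<\eta<1/2$ and $D_\eta=(1-\eta)D+\eta\Theta$. For every affine tree and every $\alpha\in A^N$,
$$\mathbb P\{\alpha^\theta=\alpha\text{ for some }\theta\in D\}\le\frac{(e/\eta)^d}{(1-2\eta)^N}\int_{D_\eta}Q_\theta(\alpha)\,\nu(d\theta).\tag{1}$$

The proof is in the appendix. We always take
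$$\eta=\frac{d}{2(N+d)}.\tag{2}$$
Then $(1-2\eta)^{-N}\le e^d$, and since $2e^2<15$, the factor in (1) is at most $\Gamma(N)$.

*Theorem 1:* (a) Under the clock model, $\mathbb E\Delta_N\le\Gamma(N)$. More generally, $m$ independent runs of length $T$ produce in expectation at most $\Gamma(mT)$ distinct $m$-tuples of trajectories.

(b) For the class of all policies on one state with $d+1$ actions, every causal simulator has
$$\mathbb E\Delta_N\ge4^{-d}\binom{N+d}{d}.$$

*Proof:* (a) Condition on the dynamics noise of all $m$ runs. Placed end to end, the runs form an affine tree of depth $mT$. Sum (1) over $\alpha$, with $D=\Theta$.

(b) Let $z(\theta,\theta')$ be the total variation distance between the two action distributions. By causality, their first $N$ actions agree with probability at most $(1-z)^N$.

If $z\le s$, then $\theta'\in\theta+s(\Theta-\Theta)$. The Rogers–Shephard inequality [17] gives $\operatorname{vol}(\Theta-\Theta)\le\binom{2d}{d}\operatorname{vol}(\Theta)$. So for independent $\theta,\theta'\sim\nu$ we have $\mathbb P\{z\le s\}\le(4s)^d$.

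Given $\omega$, these two parameters produce the same trajectory with probability at least $1/\Delta_N$, by Cauchy–Schwarz. Thus
$$\mathbb E\frac1{\Delta_N}\le\int_0^1N(1-s)^{N-1}(4s)^d\,ds=4^d\binom{N+d}{d}^{-1}.\tag{3}$$
Jensen's inequality completes the proof. ■

*Remarks.* 1. Convexity cannot be dropped. Let the states be dyadic subintervals of $[0,1]$, and let actions $0$ and $1$ select the left and right halves. The policies that select the half containing $\theta$, by comparing $\theta$ with the midpoint, have pseudo-dimension one. They produce $2^N$ trajectories under any simulator.

2. The expectation cannot be dropped for the clock model. In the same MDP take the convex class $\pi_\theta(x,1)=(1+\theta-\operatorname{mid}(x))/2$, $\theta\in[0,1]$. When all ratios $E_{t,0}/E_{t,1}$ are close enough to one, all $2^N$ trajectories occur.

We now turn to the simple model, in which $x_t=f_\theta(x_{t-1},\omega_t)$ is the $\omega_t$-quantile of $P_\theta(x_{t-1},\cdot)$ and the $\omega_t$ are independent and uniform on $[0,1]$. Theorem 1 of [13] states a sample size, independent of the state space, under the hypotheses $\text{P-dim}\{f_\theta\}\le d$ and $\lambda P_\theta\le K\lambda$.

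*Proposition 1:* Let the discount factor be $1/2$ and let $R=1$. For every $n\ge1$, $T\ge3$ and $\delta\in(0,1)$, there are a finite MDP and a convex class satisfying these hypotheses with $d=1$ and $K=2$, for which $n$ runs of length $T$ of the simple model have uniform error greater than $1/4$ with probability at least $1-\delta$.

*Proof:* Take $\mathcal X=\{0,\dots,U\}$. From any state, action $0$ leads to $0$, and action $1$ leads to a uniform element of $\{1,\dots,U\}$. Policy $\theta\in[1/2,1]$ takes action $1$ with probability $\theta$. Let $\lambda$ be the common row of $P_{1/2}$, so that $\lambda P_\theta\le2\lambda$. We have
$$f_\theta(x,\omega)=\max\{0,\lceil U(1-(1-\omega)/\theta)\rceil\}.$$
This is nondecreasing in $\theta$, so the pseudo-dimension is at most one.

Fix $k$ distinct parameters in $[1-\beta,1]$, where $0<\beta<1/2$. Let $r(0)=0$, and let the other rewards be independent fair bits.

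With probability at least $1-nT\beta$, all $nT$ noise variables exceed $\beta$. The $knT$ ratios $(1-\omega_t^i)/\theta$ are almost surely distinct. So, apart from an event whose probability vanishes as $U\to\infty$, the corresponding states are then distinct and nonzero. In that case, with probability $1-(1-2^{-nT})^k$, one of the $k$ policies receives reward one at all $nT$ steps. Its estimated value is at least $\sum_{t=1}^32^{-t}=7/8$.

With probability tending to one as $U\to\infty$, the mean of $r(1),\dots,r(U)$ is at most $0.6$, and then every true value is at most $0.6$. Choose $\beta$, $k$ and then $U$ so that the total failure probability is below $\delta$. Some fixed $r$ has failure probability below $\delta$ as well. ■

The step that fails in [13] is the application of a covering bound for $[0,1]$-valued functions to the $f_\theta$, whose range is the state space.

## IV. DISCOUNTED-REWARD MDPS

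Let $0<\gamma<1$ and $H=1/(1-\gamma)$. Write $V(\theta)=\mathbb E\sum_{t\ge1}\gamma^tr(x_t^\theta)$, and let $\hat V(\theta)$ be the mean of this sum over $n$ independent runs. Stopping the runs at time $T$ changes $\hat V$ by at most $RH\gamma^{T+1}$.

We first treat a fixed horizon. The proof uses Dudley's subsampling argument [10], with Theorem 1 in place of Sauer's lemma.

*Lemma 2:* Let $G$ be a $[0,1]$-valued function of the first $T\ge1$ steps of a trajectory. Under the clock model,
$$\mathbb E\sup_\theta\Big|\frac1n\sum_{i=1}^nG(X^\theta(\omega^i))-\mathbb EG(X^\theta)\Big|\le C\sqrt{\frac{d\log(T+1)}n}.$$

*Proof:* For $0<u<1$, let $M=M(u)$ be the largest size of a set of parameters, any two of which have different $T$-step trajectories in more than $un$ runs. It is almost surely finite by Theorem 1.

Given the runs and such a set, draw $m$ run indices uniformly with replacement. Two members of the set agree on all the drawn runs with probability at most $e^{-um}$. By the Cauchy–Schwarz and Jensen inequalities, the conditional expected number of distinct $m$-tuples is at least
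$$\frac{M^2}{M+M^2e^{-um}}\ge\frac12\min\{M,e^{um}\}.$$
Conditioning instead on the indices, Theorem 1 bounds the expected number by $\Gamma(mT)$. Moreover,
$$\Gamma(mT)\le\Big(\frac{30T}u\Big)^d\Big(1+\frac{um}{2d}\Big)^d\le\Big(\frac{30T}u\Big)^de^{um/2}.\tag{4}$$
Markov's inequality gives $\mathbb P\{\log M\ge um\}\le2(30T/u)^de^{-um/2}$ for every $m\ge1$. Integrating the tail yields
$$\mathbb E\log M(u)\le2d\log(30T/u)+5.$$
The empirical $L_2$ covering number satisfies $\mathcal N(s)\le M(s^2)$. Apply (F1) and Jensen's inequality. ■

*Theorem 2:* (a) Under the clock model,
$$\mathbb E\sup_\theta|\hat V(\theta)-V(\theta)|\le CRH\min\Big\{1,\sqrt{\frac{d\log(H+1)}n}\Big\}.$$
The uniform error is at most $\epsilon$ with probability at least $1-\delta$ for
$$n\ge C\,\frac{R^2H^2}{\epsilon^2}\Big(d\log(H+1)+\log\frac1\delta\Big).$$

(b) For all $d,n\ge1$ and $\gamma\ge1/2$, there are finite-state dynamics with two actions and a convex class of pseudo-dimension $d$ with the following property. For every simulator, causal or not, some reward $r:\mathcal X\to\{0,R\}$ has
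$$\mathbb E\sup_\theta|\hat V(\theta)-V(\theta)|\ge cRH\min\Big\{1,\sqrt{\frac{d\log(H+1)}n}\Big\}.$$

*Proof:* Take $R=1$.

(a) Apply Lemma 2 to each $r(x_t)$. The weights $(1-\gamma)\gamma^{t-1}$ form a distribution with mean $H$, so concavity gives
$$\sum_{t\ge1}\gamma^t\sqrt{\log(t+1)}\le H\sqrt{\log(H+1)}.$$
The error is also at most $H$. Changing one run changes the supremum by at most $H/n$, so McDiarmid's inequality gives the sample size.

(b) Let $L=\lfloor H\rfloor$ and $\Theta=[0,1]^d$. The initial state carries a uniform label $j\in\{1,\dots,d\}$, and policy $\theta$ takes action $1$ with probability $\theta_j$. For $L$ steps the state records $j$, the time, and the number $k$ of actions equal to $1$. It then moves to an absorbing state $(j,k,l)$, where $l$ is uniform on $\{1,\dots,U\}$.

Give each absorbing state $x$ the reward $(1+\sigma_x)/2$, and all other states reward zero. Let $\mu_\theta$ be the law of the absorbing state and $\hat\mu_\theta$ its empirical law. Then
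$$\hat V(\theta)-V(\theta)=\tfrac12H\gamma^{L+1}\langle\sigma,\hat\mu_\theta-\mu_\theta\rangle,\qquad\gamma^{L+1}\ge1/8.$$
It suffices to prove the bound on average over $\sigma$, which is independent of the runs.

Take $q=1+\max\{1,\lfloor\sqrt L/2\rfloor\}$ equally spaced points of $[0,1]$, including the endpoints. The laws $\operatorname{Bin}(L,\cdot)$ at distinct points are at total variation distance at least $1/2$. This is clear for $q=2$, and follows otherwise from Chebyshev's inequality because the spacing is at least $2/\sqrt L$.

The Gilbert–Varshamov bound supplies at least $\max\{2,q^{cd}\}$ grid vectors, any two differing in at least $d/4$ coordinates. Their laws $\mu_\theta$ are pairwise at distance at least $1/8$.

Suppose $n\ge2048$. Keep as many of these vectors as possible, up to $e^{n/2048}$, and call their number $M$. Then $\log M\ge c\min\{d\log(H+1),n\}$.

For each pair, apply Hoeffding's inequality to a set witnessing their distance. With probability at least $1-M^2e^{-n/512}\ge3/4$, all pairs satisfy $\|\hat\mu_\theta-\hat\mu_{\theta'}\|_1\ge1/8$. This uses only independence across runs. If $U\ge4Mn^2$, then with probability at least $3/4$ each retained policy reaches $n$ different absorbing states.

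On both events, $\|\hat\mu_\theta\|_\infty=1/n$ and $\|\hat\mu_\theta-\hat\mu_{\theta'}\|_2^2\ge1/(8n)$. Hence (F2) gives
$$\mathbb E\max_\theta|\langle\sigma,\hat\mu_\theta\rangle|\ge c\min\{1,\sqrt{\log M/n}\}.$$
Also $\mathbb E\max_\theta|\langle\sigma,\mu_\theta\rangle|\le M/\sqrt U$, which is negligible for large $U$.

For $n<2048$, use one policy, the bound $\|\hat\mu_\theta\|_2\ge n^{-1/2}$, and Khintchine's inequality. ■

The learning problem that motivates [13] is to identify an unknown policy from pairs consisting of a noise sequence and the resulting return. For this problem the dependence on accuracy improves from $\epsilon^{-2}$ to nearly $\epsilon^{-1}$.

*Corollary 1:* Let $0<\epsilon,\delta<1$. Suppose we observe $n$ independent noise sequences of the clock model and the $T$-step returns of an unknown $\pi\in\Pi$, where
$$n\ge\frac C\epsilon\Big(d\log\frac{T+1}\epsilon+\log\frac1\delta\Big).$$
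With probability at least $1-\delta$, every policy in $\Pi$ consistent with the data reproduces the return of $\pi$ exactly on fresh noise with probability at least $1-\epsilon$.

*Proof:* The events on which a policy's return differs from that of $\pi$ have at most $\Gamma(2nT)$ traces in expectation on $2n$ runs. By (F3), and (4) with $u=\epsilon/4$, the failure probability is at most $2(120T/\epsilon)^de^{\epsilon n/4}2^{-\epsilon n/2}\le\delta$. ■

## V. AVERAGE REWARDS FROM A SINGLE RUN

Lemma 1 holds word by word. It therefore turns a concentration inequality for one policy into one for the whole class, without independent runs.

Suppose that each $\theta\in\Theta$ has a gain $\rho(\theta)$ and a bias function $u_\theta$ with
$$r+P_\theta u_\theta=\rho(\theta)+u_\theta,\qquad\sup u_\theta-\inf u_\theta\le S.\tag{5}$$
Then $\rho(\theta)$ is the average reward. From one run we estimate it by $\hat\rho(\theta)=\frac1N\sum_{t=0}^{N-1}r(x_t^\theta)$.

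*Theorem 3:* (a) Under (5) and the clock model, with probability at least $1-\delta$,
$$\sup_\theta|\hat\rho(\theta)-\rho(\theta)|\le S\sqrt{\frac{2d\log(10(1+N/d))+\log(2/\delta)}{2N}}+\frac{3Sd}N.$$

(b) For each $d$ there are dynamics and a convex class of pseudo-dimension $d$ with the following property. For every causal simulator and every $N\ge256d$, some reward satisfying (5) with $S=1$ gives expected uniform error at least $c\sqrt{d\log(N/d)/N}$.

*Proof:* (a) Let $\|\cdot\|$ be the norm with unit ball $\Theta-\Theta$. Since $P_\theta$ is affine in $\theta$, we have $|(P_\theta-P_\phi)u_\phi|\le S\|\theta-\phi\|$. Along the trajectory of $\theta$, equation (5) at $\phi$ gives
$$
\begin{aligned}
N(\hat\rho(\theta)-\rho(\phi))={}&u_\phi(x_0)-u_\phi(x_N)+\sum_{t<N}(P_\theta-P_\phi)u_\phi(x_t)\\
&+\sum_{t<N}\big[u_\phi(x_{t+1})-P_\theta u_\phi(x_t)\big].
\end{aligned}
$$
The last sum is a martingale whose increments have conditional range at most $S$. By the Azuma–Hoeffding inequality,
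$$\mathbb P\{|\hat\rho(\theta)-\rho(\phi)|>S(s+\|\theta-\phi\|+1/N)\}\le2e^{-2Ns^2}.\tag{6}$$
Taking expectations in the identity and letting $N\to\infty$ also gives $|\rho(\theta)-\rho(\phi)|\le S\|\theta-\phi\|$.

Take $\eta$ as in (2). By volume comparison, $\Theta$ is covered by at most $(3/\eta)^d$ sets $D=\{\theta\in\Theta:\|\theta-\phi\|\le\eta\}$ with $\phi\in\Theta$. Every point of $D_\eta$ is within $2\eta$ of $\phi$.

Call a trajectory *bad* for $D$ if its mean reward differs from $\rho(\phi)$ by more than $S(s+2\eta+1/N)$. Given $\xi$, this is a property of the action word alone. Sum (1) over the bad words, average over $\xi$, and use (6). The probability that some $\theta\in D$ has a bad trajectory is at most $2\Gamma(N)e^{-2Ns^2}$.

So the uniform error is at most $S(s+3\eta+1/N)$, except with probability
$$2(3/\eta)^d\Gamma(N)e^{-2Ns^2}\le2\big(10(1+N/d)\big)^{2d}e^{-2Ns^2}.$$
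Choose $s$ to make the right side $\delta$, and note that $3\eta+1/N\le3d/N$.

(b) Use $d+1$ actions, and let policy $\theta$ use the same action distribution in every state. The state is the string $(a_1,b_1,\dots,a_t,b_t)$, initially empty, where the $b_t$ are independent fair signs. Set $r(\emptyset)=1/2$ and
$$r(x,a,b)=(1+b\sigma_x)/2.$$
Then $P_\theta r=1/2$, so (5) holds with $\rho=1/2$ and $u_\theta=r$.

Let $m=\lfloor N/2\rfloor$. The proof of (3) applies here too. By Markov's inequality, with probability at least $1/2$ the policies occupy at least
$$\tfrac12\,4^{-d}(1+m/d)^d\ge(N/d)^{d/2}$$
different states at time $m$. Condition on such a run and choose one policy for each of these states.

We have $\hat\rho(\theta)-1/2=\langle\sigma,v_\theta\rangle$, where $v_\theta$ has entry $b_{t+1}^\theta/(2N)$ at $x_t^\theta$ for $0\le t\le N-2$, and is zero elsewhere. The chosen trajectories share no state from time $m$ on. Thus $\|v_\theta-v_{\theta'}\|_2^2\ge1/(8N)$, while $\|v_\theta\|_\infty=1/(2N)$. Apply (F2), using $d\log(N/d)\le N$, and then fix $\sigma$. ■

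## VI. PARTIAL OBSERVABILITY, MEMORY AND GAMES

Now let a policy choose $a_t$ from the history $h_{t-1}=(y_0,a_1,y_1,\dots,a_{t-1},y_{t-1})$, where the observations $y_t$ take countably many values. Include the observation noise in $\xi$, and use $\pi(h_{t-1},a)$ in Definition 1. The pseudo-dimension is that of the functions $\pi(h,a)$ on histories of all lengths.

*Theorem 4:* Theorem 1(a), Lemma 2, Theorem 2(a) and Corollary 1 hold for every convex class of such policies with pseudo-dimension $d$. They also hold for a Markov game with $k$ players, whose convex classes have pseudo-dimensions summing to $d$, with the horizons inside $\Gamma$ and the logarithms multiplied by $k$.

*Proof:* Given $\xi$, the past actions determine both the state and the history. The simulation is therefore an affine tree, which is all that these proofs use. In a game, give the players independent clocks and draw each round's actions on $k$ consecutive levels of the tree. The probabilities at each level are affine in the joint parameter. ■

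## VII. CONCLUSIONS

With exponential clocks, a convex policy class obeys Sauer's lemma in expectation along entire trajectories. The sizes of the state and action spaces play no role, and no regularity of the dynamics is needed. The resulting discounted and average-reward rates are optimal up to constants.

The lower bounds on estimation concern sample means and simulators chosen before the reward. We have not determined the best constant in place of $15$. Nor do we settle the question in [13] about simulators of least pseudo-dimension for non-convex classes.

## APPENDIX

We prove Lemma 1 by constructing a weight on $\Theta$ that has small expectation, but whose integral is large on average whenever some parameter produces $\alpha$. Shrinking $\Theta$ toward one point is the device of Blum and Kalai [4] for Cover's universal portfolios [9]. Conditioning on a small defining set of constraints follows Clarkson and Shor [8], and the use of Helly's theorem to bound that set is familiar from random convex programs [6], [7]. The additional ingredient is the weight (7), which controls violations of those defining constraints.

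*Proof of Lemma 1:* Fix $\alpha$ and write
$$p_t(z,\theta)=p(z\mid\alpha_1,\dots,\alpha_{t-1};\theta),\qquad q_t(\theta)=p_t(\alpha_t,\theta),\qquad\bar p_t(z)=\int p_t(z,\theta)\,\nu(d\theta).$$

*Step 1: Finitely many constraints.* Fix $\kappa>0$ and $0<\zeta<1-2\eta$. By Dini's theorem, there are finite sets $A_t\subseteq A\setminus\{\alpha_t\}$ with
$$q_t(\theta)+\sum_{z\in A_t}p_t(z,\theta)\ge1-\zeta\qquad(\theta\in\Theta).$$
If $\bar p_t(z)=0$ then $p_t(z,\cdot)$ vanishes identically, so we may assume $\bar p_t>0$ on $A_t$.

Let $I=\{(t,z):1\le t\le N,\ z\in A_t\}$ and $D^\kappa=\{\theta\in D:q_t(\theta)\ge\kappa\text{ for all }t\}$. For $i=(t,z)\in I$ define
$$\tau_t(\theta)=\frac{E_{t,\alpha_t}}{q_t(\theta)},\qquad s_i(\theta)=\tau_t(\theta)p_t(z,\theta),\qquad K_i=\{\theta\in D^\kappa:s_i(\theta)\le E_i\}.$$
Multiplying its inequality by $q_t(\theta)$ shows that $K_i$ is compact and convex. An intersection over no indices means $D^\kappa$.

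Let $F$ be the event $\bigcap_{i\in I}K_i\ne\emptyset$. These events increase as $\kappa\downarrow0$, and their union contains the event in (1). It is therefore enough to bound $\mathbb P(F)$, and we may assume $D^\kappa\ne\emptyset$.

*Step 2: Bases.* For $B\subseteq I$, let $\theta_B$ be the lexicographically smallest point of $\bigcap_{i\in B}K_i$, when this set is nonempty. Call $B$ a *basis* if $\theta_B$ exists and differs from $\theta_{B'}$ for every $B'\subsetneq B$. Both this property and $\theta_B$ are determined by the $\sigma$-field $\mathcal G_B$ generated by the $E_{t,\alpha_t}$ and the $E_i$ with $i\in B$. Put
$$F_B=\{B\text{ is a basis, and }E_i\ge s_i(\theta_B)\text{ for all }i\in I\setminus B\}.$$
On $F_B$ we have $\theta_B=\theta_I$. We claim that the $F_B$ with $|B|\le d$ partition $F$, up to null sets.

On $F$, the points of $D^\kappa$ lexicographically below $\theta_I$ form a convex set that misses $\bigcap_iK_i$. By Helly's theorem [11], some subfamily of at most $d+1$ of these convex sets has empty intersection. It must include the first set, because the $K_i$ share a point. Thus $\theta_B=\theta_I$ for some $B$ with $|B|\le d$, and a minimal such $B$ is a basis.

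For disjointness, note that every constraint $i$ of a basis $B'$ is tight at $\theta_{B'}$. Otherwise a small move toward $\theta_{B'\setminus\{i\}}$ would give a smaller feasible point. So if $i\in B'\setminus B$, the event $F_B\cap F_{B'}$ forces $E_i=s_i(\theta_B)$. This has probability zero, since $E_i$ is independent of $\mathcal G_B$. The claim follows.

By lack of memory, given $\mathcal G_B$ and $F_B$, the residuals $E_i-s_i(\theta_B)$ for $i\in I\setminus B$ are independent exponentials of mean one.

*Step 3: The weight and its mean.* Each $q_t$ is affine, nonnegative and not identically zero, so it is positive in the interior of $\Theta$. For interior $\theta$ and $i=(t,z)$, set
$$b_i(\theta)=\eta\tau_t(\theta)\bar p_t(z),\qquad v_i(\theta)=(s_i(\theta)-E_i)_+,$$
$$\Psi(\theta)=\exp\Big(\eta\sum_{t=1}^N\tau_t(\theta)-\sum_{i\in I}\Big(1+\frac1{b_i(\theta)}\Big)v_i(\theta)\Big).\tag{7}$$
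For an exponential $E$ of mean one, $s\ge0$ and $b>0$,
$$\mathbb E\,e^{-(1+1/b)(s-E)_+}=e^{-s}\Big(1+\int_0^se^{-v/b}\,dv\Big)\le e^{-s+b}.$$
At level $t$, the $b_i$ sum to at most $\eta\tau_t$, and the $s_i$ sum to at least $(1-\zeta-q_t)\tau_t$. For fixed $\theta$, the $\tau_t$ are independent exponentials of rates $q_t$, independent of the $E_i$, $i\in I$. Therefore
$$\mathbb E\Psi(\theta)\le\prod_{t=1}^N\int_0^\infty q_te^{-q_t\tau}e^{2\eta\tau-(1-\zeta-q_t)\tau}\,d\tau=\frac{Q_\theta(\alpha)}{(1-\zeta-2\eta)^N}.\tag{8}$$

*Step 4: The weight near a feasible point.* Fix $B$ with $|B|\le d$, and condition on $\mathcal G_B$ and $F_B$. For $\phi$ in the interior of $\Theta$, let $\theta=(1-\eta)\theta_B+\eta\phi\in D_\eta$.

Since $q_t(\theta)\ge(1-\eta)q_t(\theta_B)$, we have $(1-\eta)\tau_t(\theta)\le\tau_t(\theta_B)$. As $p_t(z,\cdot)$ is affine, it follows that
$$s_i(\theta)\le s_i(\theta_B)+\ell_i,\qquad\ell_i:=\eta\tau_t(\theta)p_t(z,\phi).$$
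The $\ell_i$ are $\mathcal G_B$-measurable, and $\sum_{i\in I}\ell_i\le\eta\sum_t\tau_t(\theta)$.

For $i\in B$ we get $v_i(\theta)\le\ell_i$, and hence
$$\Big(1+\frac1{b_i(\theta)}\Big)v_i(\theta)\le\ell_i+\frac{p_t(z,\phi)}{\bar p_t(z)}.$$
By Step 2, all the $v_i(\theta)$ with $i\notin B$ vanish with conditional probability at least $\exp(-\sum_{i\notin B}\ell_i)$. The first term in (7) compensates for all the $\ell_i$, so
$$\mathbb E[\Psi(\theta)\mid\mathcal G_B,F_B]\ge\exp\Big(-\sum_{(t,z)\in B}\frac{p_t(z,\phi)}{\bar p_t(z)}\Big).$$
Each ratio has mean one when $\phi\sim\nu$. By Jensen's inequality, the right side has mean at least $e^{-|B|}\ge e^{-d}$. The map $\phi\mapsto\theta$ takes $\Theta$ into $D_\eta$ and multiplies volume by $\eta^d$. Consequently
$$\mathbb E\Big[\mathbf 1_{F_B}\int_{D_\eta}\Psi\,d\nu\Big]\ge(\eta/e)^d\,\mathbb P(F_B).$$
Summing over $B$ and using (8),
$$\mathbb P(F)\le\frac{(e/\eta)^d}{(1-\zeta-2\eta)^N}\int_{D_\eta}Q_\theta(\alpha)\,\nu(d\theta).$$
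Let $\kappa\downarrow0$ and then $\zeta\downarrow0$. ■
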